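# Byzantine-Resilient Simulation of Perturbed Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $m$ machines that supply stochastic gradients to a master, an $\alpha$-fraction of them Byzantine. Existing algorithms guarantee that the master reaches an approximate local minimum. We ask for more: under every attack, the run should have the *same distribution*, up to total variation $\delta$, as $N$ steps of perturbed gradient descent with exact gradients. For Gaussian perturbations of variance $\nu^2\le 1$, $\alpha\le0.45$ and $\delta\le 0.99\alpha$, we show that the optimal number of parallel iterations is
$$\widetilde\Theta\Big(\frac{1}{\nu^2}\Big(\frac{\alpha^2N}{\delta^2}+\frac{\sqrt\alpha\,N^{3/2}}{m\delta}\Big)\Big).$$

Our algorithm `AuditSGD` is based on random audits. Its iteration count is dimension-free, and it applies to any method that uses Gaussian-perturbed gradients. The lower bound holds even if one only has to reproduce which local minimum is reached. For $\delta\ge1.01\alpha$, a nearly linear number of iterations suffices, so the exponent of $N$ jumps from $1$ to $3/2$ at $\delta=\alpha$.

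## 1 Introduction

In Byzantine stochastic optimization, a master minimizes $f(x)=\mathbb E_s[f_s(x)]$ using stochastic gradients from $m$ machines, up to $\alpha m$ of which may lie. Much is known about convergence in this model [1, 16, 20]. For non-convex $f$, the `SafeguardSGD` algorithm of Allen-Zhu, Ebrahimian, Li and Alistarh [2] filters machines by their history, averages the remaining gradients, and adds a Gaussian perturbation. It finds an $\varepsilon$-approximate local minimum in $\widetilde O((\alpha^2+\frac1m)d\Delta/\varepsilon^4)$ iterations, where $d$ is the dimension and $\Delta=f(x_0)-\min f$.

Convergence leaves an attacker some freedom, since different local minima can be very different models [3, 12]. Filtering alone does not remove this freedom. Suppose the gradient noise is $\pm1$, and one machine draws its signs before the run and then replays them. No filter can tell it from an honest machine. Yet the averaged gradient drifts by $1/m$ per step along a pattern that the attacker fixed in advance, and over a long run this drift stands out from the perturbation.

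In distributed computing, one often asks that a faulty system behave like a correct one. This suggests the following question.

> *How many iterations does the master need to reproduce the distribution of an attack-free run?*

**Faithful simulation.** Our reference process is perturbed gradient descent, which is the update of [2] with exact gradients:
$$x_{n+1}=x_n-\eta\,(\nabla f(x_n)+\xi_n),\qquad \xi_n\sim\mathcal N(0,\nu^2\mathbf I),\qquad 0\le n<N. \tag{1.1}$$
We show that, in the worst case over $d$ and $\eta\le1$, matching its law within total variation $\delta\le0.99\alpha$ takes $\widetilde\Theta(T^\star)$ iterations, where
$$T^\star\overset{\rm def}=\frac{1}{\nu^2}\Big(\frac{\alpha^2N}{\delta^2}+\frac{\sqrt\alpha\,N^{3/2}}{m\delta}\Big).$$

- Without faults, the cost is nearly linear in $N$. A single Byzantine machine raises the exponent to $3/2$.
- A *random dictator*, meaning one uniformly chosen machine that the master trusts, attains error $1.01\alpha$ in $\widetilde O(N/\nu^2)$ iterations. Reaching $0.99\alpha$ costs a further factor $\widetilde\Theta(1+\sqrt{N/(\alpha m^2)})$.
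- With $\eta=\widetilde\Theta(1)$ and $\nu^2=\widetilde\Theta(\varepsilon^2/d)$, the process (1.1) visits an $\varepsilon$-approximate local minimum within $N=\widetilde O(\Delta/\varepsilon^2)$ steps with high probability [14]. We simulate this run in $\widetilde O\big(\frac{\alpha^2d\Delta}{\delta^2\varepsilon^4}+\frac{\sqrt\alpha\, d\Delta^{3/2}}{m\delta\varepsilon^5}\big)$ iterations. No attack can then move the probability of any event by more than $\delta$ from its ideal value.

**Comparison with prior bounds.** We know of no published bound for this problem. The natural baseline is to estimate each gradient robustly from $K$ iterations, add the perturbation, and apply Pinsker's inequality. This costs $\widetilde O((\alpha^2+\frac1m)N^2/(\nu\delta)^2)$ iterations. Online robust mean estimation [15] controls the squared error summed over time. However, that sum can be of order $N/(mK)$ even without faults, so this route also stays quadratic in $N$.

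Without faults, Chen, Chewi, Daskalakis and Rakhlin [6] turn unbiased noisy gradients into highly accurate samples. Our analysis of the dictator adapts their method, which does not tolerate adversarial bias. Schemes based on redundancy or recomputation [7, 13] need several machines to evaluate the same sample, whereas here samples are private. The question is also related in spirit to collective coin flipping [4].

**Algorithm and techniques.** `AuditSGD` first computes a cheap gradient estimate, which the adversary can bias. With probability $2^{-l}$ it audits this estimate on a batch $2^l$ times larger, and over-corrects the *sampling density* by a factor of about $2^l$. On average, the bias of every level except the last cancels. This is the randomized telescoping of Rhee and Glynn [18], applied to densities. Multilevel gradient estimates were used against Byzantine machines, for a different purpose, in [10].

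The optimal dependence on $\alpha$ and $m$ needs a second ingredient. We extend the safeguard of [2] from single machines to sets of machines. As in the filters of [9, 15], each eviction removes more bad machines than good ones.

The lower bound is a fingerprinting argument [5, 11, 19]: an output that responds to the true gradients must be correlated with the noise in the machines' replies. Two features are new. A truncation step handles masters that audit adaptively, and it produces the exponent $3/2$. An attack that switches between two honest-looking tapes produces the sharp dependence on $\alpha$.

## 2 Statement of the Results

We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{clip}_\lambda$ for projection onto the ball of radius $\lambda$ about the origin. Throughout, $b=\alpha m\ge1$ is an integer, $\alpha\le0.45$, and $0<\nu\le1$.

Let $\iota=C_0\log\frac{Nm}{\nu\delta}$ for a large constant $C_0$. The notation $\widetilde O,\widetilde\Omega$ hides powers of $\iota$. A quantity is *negligible* if it is at most $e^{-\iota}$ times a fixed polynomial in $N,m,1/\nu,1/\delta,\iota$. The letters $c,C$ denote positive constants.

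**Assumption 2.1** (the model of [2]). *In each iteration the master broadcasts a point $x$, and each machine returns a vector.*

- *Each good machine returns a fresh independent sample from a law depending only on $x$. The sample has mean $\nabla f(x)$ and lies within distance $1$ of it.*
- *At most $b$ machines, fixed in advance, are bad. They know $f$, the protocol and all messages so far, including the current good replies. They answer arbitrarily.*

A *client* is any algorithm that makes $N$ adaptive queries. The *ideal oracle* answers a query $x$ with a fresh sample from $\mathcal N(\nabla f(x),\nu^2\mathbf I)$. The process (1.1) is a client, and so are its momentum variants and discretized Langevin dynamics.

A protocol is **$\delta$-faithful** for a client if, for every $f$, noise law and attack, its output transcript is within total variation $\delta$ of the client's transcript with the ideal oracle. All iteration counts are worst-case.

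### 2.1 The Algorithm and Theorems

We use the median step of [1, 2] in the following form. Given $m$ vectors, $\mathrm{Trim}_\sigma$ selects one that is within $2\sigma$ of more than half of them, if there is one. It then replaces every vector farther than $4\sigma$ from the selected one by the selected one. If all good vectors are within $\sigma$ of a point $\mu$, then they are unchanged, and all resulting vectors are within $7\sigma$ of $\mu$.

---
**Algorithm 1** `AuditSGD`: answering one client query $x$

**Parameters:** top level $L$; batch sizes $K_l=2^lK_0$; radii $\lambda_l=2^{-l}\nu/(10\sqrt\iota)$; an aggregator $\mathrm{Agg}_l$ for each level.

1. **for** $l=0,1,\dots,L$ **do**
2. &emsp; broadcast $x$ for $K_l$ iterations, and let $X_i$ be the average reply of machine $i$;
3. &emsp; apply $\mathrm{Trim}_1$, and set $g_l\leftarrow\mathrm{Agg}_l(X_1,\dots,X_m)$;
4. &emsp; set $v_0\leftarrow g_0$ if $l=0$, and $v_l\leftarrow v_{l-1}+\mathrm{clip}_{\lambda_l}(g_l-g_{l-1})$ otherwise;
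5. &emsp; **if** $l=L$ or a fresh fair coin lands tails, set $\Lambda\leftarrow l$ and leave the loop;
6. **return** a sample from the density proportional to $\phi_0\cdot(1+\mathrm{clip}_1\rho_\Lambda)$.

Here $\phi_l$ is the density of $\mathcal N(v_l,\nu^2\mathbf I)$ and $\pi_l=\Pr[\Lambda=l]$. We set $\rho_0=0$ and $\rho_l=\frac{\phi_l-\phi_{l-1}}{\pi_l\phi_0}$ for $l\ge1$.

---

Line 6 is rejection sampling from $\phi_0$ and needs no communication.

**Theorem 2.2** (upper bound). *Let $\delta\le\alpha$. With the parameters and aggregators of Section 4, `AuditSGD` is $\delta$-faithful for every client in every dimension, and uses $O(\iota^4T^\star)$ iterations.*

**Theorem 2.3** (lower bound). *Fix $\gamma\in(0,1)$, on which constants may depend. Let $\delta\le(1-\gamma)\alpha$, $\eta\le1$ and $\eta N\ge C\iota^2$. There are $k\le N$ and a family of objectives on $\mathbb R\times\mathbb R^k$, with noise as in Assumption 2.1, such that the following hold.*

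*(a) Each objective is bounded below and has $1$-Lipschitz gradient and Hessian. It has exactly $2^k$ local minima, one for each sign pattern of the last $k$ coordinates.*

*(b) Suppose that, for every member of the family and every attack, a protocol outputs a sign pattern within total variation $\delta$ of the sign pattern of $x_N$ in (1.1), started at $x_0=0$. Then it uses*
$$\widetilde\Omega\Big(\frac1{\nu^2}\Big(\frac{\alpha^2N}{\delta^2}+\frac{\sqrt{\alpha\eta}\,N^{3/2}}{m\delta}\Big)\Big)\quad\text{iterations.}$$

For constant $\eta$ this is $\widetilde\Omega(T^\star)$. The protocol in (b) may query any points in any order. It does not have to follow a trajectory or work online.

**Proposition 2.4** (random dictator). *For every client, there is a protocol with $O(\iota^4N/\nu^2)$ iterations that is $(\alpha+\epsilon)$-faithful for a negligible $\epsilon$.*

*Remark 2.5.* The aggregator behind Theorem 2.2 searches over subsets of machines, so its local computation is exponential in $m$. Proposition 3.3 gives a polynomial-time version with the same dependence on $N$, $\nu$ and $\delta$.

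## 3 Warmup: Random Audits

For the upper bounds we may assume that the good set $\mathsf{good}$ has exactly $m-b$ members, by declaring some good machines bad. Write $\bar X_A$ for the average of $X_i$ over $i\in A$, and put $\theta_l=4\sqrt{\iota/K_l}$.

Pinelis' inequality [17] states that the average $H$ of $n$ independent centered vectors of norm at most $1$ satisfies
$$\Pr[n\|H\|^2>t]\le2e^{-t/2}.\tag{3.1}$$
In particular, at level $l$ we have $\|\bar X_{\mathsf{good}}-\nabla f(x)\|\le\theta_l/\sqrt m$ except with negligible probability.

Each coin in Line 5 is tossed after its level is complete. Given the past, we can therefore generate a step in two stages. First run the *full execution*, in which every coin lands heads and all of $v_0,\dots,v_L$ are computed. Then cut it off at an independent level $\Lambda$, with $\Pr[\Lambda\ge l]=2^{-l}$, and discard the rest. Below, quantities at levels above $\Lambda$ refer to the full execution.

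### 3.1 Core Technical Lemma 1: Audits Cancel Bias

The first lemma says that the answer is distributed almost as if the largest batch had been used.

**Lemma 3.1.** *Fix $v_0,\dots,v_L$ with $\|v_l-v_{l-1}\|\le\lambda_l$. Averaged over $\Lambda$, the sample in Line 6 is within total variation $5Le^{-\iota}$ of $\mathcal N(v_L,\nu^2\mathbf I)$.*

The reason is the identity $\sum_l\pi_l\phi_0(1+\rho_l)=\phi_L$. Appendix A.1 bounds the effect of clipping.

### 3.2 Core Technical Lemma 2: From Bias to Total Variation

In step $n$, write $v_L=\nabla f(x_n)+H_n+E_n$. Here $H_n=\bar X_{\mathsf{good}}-\nabla f(x_n)$ is the honest noise at level $L$, and $E_n$ is the remaining error. Since $H_n$ is centered, it contributes only at fourth order.

**Lemma 3.2.** *Suppose $s^2\overset{\rm def}=1/(\nu^2K_L(m-b))\le1/2$. Then the total variation between the transcript of `AuditSGD` and the ideal transcript is at most*
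$$5NLe^{-\iota}+\Big(\frac1{\nu^2}\sum_n\mathbb E\|E_n\|^2+3Ns^4\Big)^{1/2}.$$

The proof is in Appendix A.2.

**The number of iterations.** We always take $2^L\le2N$. The costs of the steps are then independent, have mean $(L+1)K_0\le\iota K_0$, and are at most $4NK_0$. By a Chernoff bound, their sum exceeds $24\iota NK_0$ with negligible probability. We abort the run at that point.

**Proposition 3.3.** *Let $\delta\le\alpha$ and $\Gamma=\alpha^2+1/m$. Let $\mathrm{Agg}_l$ apply $\mathrm{Trim}_{\theta_l}$ and then average. For suitable $L$ and $K_0$, `AuditSGD` is $\delta$-faithful and uses $\widetilde O\big(\frac{\Gamma}{\nu^2}(\frac N{\delta^2}+\frac{N^{3/2}}\delta)\big)$ iterations.*

*Proof.* Let $2^L$ be the least power of two that is at least $\min\{N,\sqrt N/\delta\}$. Let $K_0=\lceil C\iota^2\Gamma(2^L+\delta^{-2})/\nu^2\rceil$. Then $K_L\ge C\iota^2\Gamma N/(\nu\delta)^2$.

Except with negligible probability, $\|g_l-\bar X_{\mathsf{good}}\|\le8\alpha\theta_l$ and $\|g_l-\nabla f(x_n)\|\le9\sqrt\Gamma\theta_l$ at all levels. For large $C$, Line 4 then never clips, so $\|E_n\|\le8\alpha\theta_L$. On the exceptional event, $\|E_n\|=O(1)$ because of $\mathrm{Trim}_1$. Lemma 3.2 bounds the total variation by $O(\delta/\sqrt C)$ plus a negligible term. □

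## 4 From Warmup to the Optimal Bound with Subset Safeguards

In the warmup, the bad machines can shift the aggregate by order $\alpha\theta_l$ in every step. Had they been independent, their contribution would have been of order $\theta_l\sqrt b/m$. We now hold them to this smaller amount, apart from a budget that they can spend only once in the whole run.

Fix a level, with batch size $K$ and $\theta=4\sqrt{\iota/K}$. For a sequence of vectors $z=(z_1,\dots,z_t)$ and $a\ge1$, define the norm
$$\|z\|_{(a)}=\min_{z=z'+z''}\Big\{\sqrt a\,\max_u\|z'_u\|+\|z''\|_2\Big\},\qquad\text{where }\|z''\|_2^2=\sum_u\|z''_u\|^2.$$
For $a\le a'$, it satisfies
$$\|z\|_{(a)}\le\|z\|_{(a')}\le\sqrt{a'/a}\,\|z\|_{(a)}.\tag{4.1}$$
Let $\mathbf X_A=(\bar X_{1,A},\dots,\bar X_{t,A})$ list the averages of a set $A$ over the calls made so far at this level.

---
**Algorithm 2** Subset safeguard: the $t$-th call

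**State:** the earlier reports, and a set $S$, initially $[m]$.

1. Find a sequence $\widehat\mu$ and a set $G'$ of $m-b$ machines such that $\|\mathbf X_A-\widehat\mu\|_{(|A|)}\le\theta$ for all nonempty $A\subseteq G'$.
2. While some nonempty $A\subseteq S$ has $\|\mathbf X_A-\widehat\mu\|_{(|A|)}>32\theta$, remove an inclusion-minimal such $A$ from $S$.
3. Return $g_t=\bar X_{t,S}$. If Line 1 fails or $S$ is empty, return $\bar X_{t,[m]}$.

---

**Lemma 4.1.** *Consider at most $N$ calls at adaptively chosen points, with true gradients $\mu_t$. There is an absolute constant $C_1$ such that, except with negligible probability, $\|\bar X_{t,\mathsf{good}}-\mu_t\|\le\theta/\sqrt m$ for all $t$, and*
$$\sum_t\Big(\|g_t-\bar X_{t,\mathsf{good}}\|-C_1\theta\frac{\sqrt b}m\Big)_+^2\le C_1^2\alpha^2\theta^2 .$$

The proof is in Appendix B.

*Proof of Theorem 2.2.* Run a separate subset safeguard at each level. Let $2^L$ be the least power of two that is at least $\min\{N,\sqrt{\alpha N}/\delta\}$, and set
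$$K_0=\Big\lceil\frac{C\iota^3}{\nu^2}\Big(\frac{2^L}m+\frac{\alpha^2}{\delta^2}\Big)\Big\rceil .$$
The number of iterations is at most $24\iota NK_0=O(\iota^4T^\star)$. In either case of the minimum, using $\alpha m\ge1$,
$$mK_L\ge C\iota^3\alpha N/(\nu\delta)^2.\tag{4.2}$$

Define the *excess* at step $n$ and level $l$ by
$$e_{n,l}=\Big(\|g_l-\bar X_{\mathsf{good}}\|-C_1\theta_l\tfrac{\sqrt b}m\Big)_++\Big(\|\bar X_{\mathsf{good}}-\nabla f(x_n)\|-\tfrac{\theta_l}{\sqrt m}\Big)_+ .$$
Then $\|g_l-\nabla f(x_n)\|\le(C_1+1)\theta_l/\sqrt m+e_{n,l}$. For large $C$, our choice of $K_0$ gives $(C_1+1)(\theta_l+\theta_{l-1})/\sqrt m\le\lambda_l$ for $1\le l\le L$. So the part clipped off in Line 4 has norm at most $e_{n,l}+e_{n,l-1}$, and
$$\|E_n\|\le C_1\theta_L\frac{\sqrt b}m+2\sum_{l=0}^Le_{n,l}.$$

The safeguard at level $l$ sees only the steps with $\Lambda_n\ge l$. The level $\Lambda_n$ is independent of $e_{n,l}$, and $e_{n,l}=O(1)$ always. Lemma 4.1 therefore gives, up to negligible terms,
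$$\mathbb E\sum_ne_{n,l}^2=2^l\,\mathbb E\sum_{n:\Lambda_n\ge l}e_{n,l}^2\le2^lC_1^2\alpha^2\theta_l^2=\frac{16C_1^2\iota\alpha^2}{K_0}.$$
By Cauchy–Schwarz over the levels and (4.2),
$$\sum_n\mathbb E\|E_n\|^2=O\Big(\frac{\iota\alpha N}{mK_L}+\frac{\iota^3\alpha^2}{K_0}\Big)=O\Big(\frac{\nu^2\delta^2}C\Big).$$
Finally, (4.2) gives $s^2\le2\delta^2/(C\alpha N)$. Since $\delta\le\alpha$, this implies $Ns^4\le4\delta^2/C^2$. Lemma 3.2 completes the proof for large $C$. ∎

## 5 A Matching Lower Bound

**The tree game.** The nodes of a binary tree are the strings in $\{\pm1\}^{\le k}$. We write $y^j$ for the prefix of $y$ of length $j$. Each internal node $u$ has an unknown bias $p_u\in[-r,r]$, where $r\le1/2$. We are also given odd functions $\varphi_j:[-r,r]\to[-1,1]$ with
$$c_0/r\le\varphi_j'\le1/r,\tag{5.1}$$
where $c_0>0$ is a constant. Let $P_p$ be the law of the random leaf $Y^*$ with $\mathbb E[Y_j^*\mid Y^{*\,j-1}=u]=\varphi_j(p_u)$.

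The master makes at most $T$ queries. A query names an internal node $u$, and each good machine returns a fresh sign with mean $p_u$. The master *wins* if its output leaf $Y$ is within total variation $\delta$ of $P_p$, for every $p$ and every attack.

**Lemma 5.1.** *There is a family satisfying Theorem 2.3(a) for which any $T$-iteration protocol as in Theorem 2.3(b) wins a tree game with $k=\Theta(\eta N/\iota)$ and $r=\Theta(\nu\sqrt\eta)$, after a negligible increase of $\delta$.*

We absorb this increase by halving $\gamma$. We may assume $1\le T\le T^\star$. The hypothesis on $\eta N$ makes $k/\iota$ larger than any constant we need. The next two lemmas hold under these conditions.

**Lemma 5.2.** *If the master wins, then for every integer $1\le K\le T$,*
$$\frac{ck}r\le C\delta\sqrt{\frac{\iota kKm}\alpha}+2T\sqrt{\frac mK}\cdot\mathbf 1\{K<T\}.$$

The left side is the correlation that the output must have with the noise in the replies. The first term on the right bounds the part due to the first $K$ replies at each node, because a larger correlation could be exploited by an attack. The second term bounds the part due to the at most $T/K$ nodes that are queried more often.

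**Lemma 5.3.** *If the master wins and $b\ge6\iota$, then $T\ge c\alpha^2k/(\iota r^2\delta^2)$.*

The three lemmas are proved in Appendix C.

*Proof of Theorem 2.3.* Let $K^*=c'\alpha k/(\iota mr^2\delta^2)$. Choose $c'$ so that for $K\le K^*$, the first term on the right in Lemma 5.2 is at most half of the left side.

If $T\le K^*$, then taking $K=T$ gives a contradiction. Hence $T>K^*=c'\alpha^2k/(\iota br^2\delta^2)$. Using this bound for $b<6\iota$ and Lemma 5.3 for $b\ge6\iota$, we get $T=\widetilde\Omega(\alpha^2k/(r\delta)^2)$.

If $K^*\ge1$, taking $K=\lfloor K^*\rfloor$ gives
$$T=\widetilde\Omega\Big(\frac kr\sqrt{\frac{K^*}m}\Big)=\widetilde\Omega\Big(\frac{\sqrt\alpha\,k^{3/2}}{mr^2\delta}\Big).$$
If $K^*<1$, the same bound follows from the previous one, since $\frac kr\sqrt{K^*/m}\le\frac kr\le\alpha^2k/(r\delta)^2$. It remains to substitute $k$ and $r$ from Lemma 5.1. ∎

## 6 Conclusion

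A master can hide Byzantine faults from any method that uses Gaussian-perturbed gradients. For errors below that of a random dictator, we determined the cost up to logarithmic factors in all of $N,m,\alpha,\nu,\delta$.

We do not know whether the optimal dependence on $m$ and $\alpha$ can be reached in polynomial time. If only the endpoint of (1.1) is required and $\eta$ is small, the $N^{3/2}$ terms of our two bounds differ by a factor $\sqrt\eta$. Finally, our lower bound concerns simulating a given run, on instances with polynomially large $\Delta$. It does not show that the dependence on $\varepsilon$ in Section 1 is optimal.

# Appendix

## A Deferred Proofs for Sections 2 and 3

### A.1 Proof of Lemma 3.1

Write a sample from $\phi_0$ as $v_0+\nu\xi$ with $\xi\sim\mathcal N(0,\mathbf I)$, and put $u_l=(v_l-v_0)/\nu$. Then $\phi_l/\phi_0=e^{\omega_l}$, where $\omega_l=\langle\xi,u_l\rangle-\|u_l\|^2/2$. Also,
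$$\|u_l\|\le\frac1{10\sqrt\iota},\qquad\|u_l-u_{l-1}\|\le\frac{2^{-l}}{10\sqrt\iota}.$$

Fix $l\ge1$. Outside an event $\mathcal E_l$ of $\phi_0$-probability at most $4e^{-2\iota}$, Gaussian tail bounds give $\omega_l\le0.2$ and $|\omega_l-\omega_{l-1}|\le0.21\cdot2^{-l}$. As $\pi_l\ge2^{-l-1}$, we have $|\rho_l|\le0.42e^{0.31}<1$ there.

Let $\epsilon_l=\int\phi_0|\rho_l-\mathrm{clip}_1\rho_l|$. By Cauchy–Schwarz,
$$\pi_l\epsilon_l\le\int_{\mathcal E_l}(\phi_l+\phi_{l-1})\le5e^{-\iota}.$$
Since $\int\phi_0\rho_l=0$, the normalizing constant in Line 6 is within $\epsilon_l$ of $1$. The normalized density is thus within $2\epsilon_l$ of $\phi_0(1+\rho_l)$ in $L^1$. Now average over $l$ and use $\sum_l\pi_l\phi_0(1+\rho_l)=\phi_L$. □

### A.2 Proof of Lemma 3.2

Fix the client's coins and condition on everything before step $n$. Let $\mu=\nabla f(x_n)$, and define the densities
$$P=\mathbb E\,\mathcal N(\mu+H_n+E_n,\nu^2\mathbf I),\qquad Q=\mathbb E\,\mathcal N(\mu+H_n,\nu^2\mathbf I),\qquad R=\mathcal N(\mu,\nu^2\mathbf I).$$
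The Donsker–Varadhan inequality gives $\mathbb E_P\log\frac QR\le\mathrm{KL}(P\|Q)+\log\int\frac{Q^2}R$. Therefore
$$\mathrm{KL}(P\|R)\le2\,\mathrm{KL}(P\|Q)+\log\int Q^2/R .$$
By joint convexity, $2\,\mathrm{KL}(P\|Q)\le\mathbb E\|E_n\|^2/\nu^2$.

For the second term, let $H'$ be an independent copy of $H_n$, and put $\zeta=K_L(m-b)\|H'\|^2$. By (3.1), $\mathbb Ee^{\zeta/4}\le3$. Hoeffding's lemma and Jensen's inequality give
$$\int Q^2/R=\mathbb Ee^{\langle H_n,H'\rangle/\nu^2}\le\mathbb Ee^{s^4\zeta/2}\le3^{2s^4}\le e^{3s^4}.$$

By Lemma 3.1, the actual answer can be coupled with a draw from $P$ so that they differ with probability at most $5Le^{-\iota}$. Build a second transcript from these draws, switching to the ideal oracle after the first disagreement. It differs from the actual transcript with probability at most $5NLe^{-\iota}$.

By the chain rule and convexity, the KL divergence of the second transcript from the ideal one is at most $\sum_n\mathbb E\,\mathrm{KL}(P\|R)$. Pinsker's inequality finishes the proof. □

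### A.3 Proof of Proposition 2.4

We use a variant of the rejection sampler of [6]. Choose one machine uniformly. It is good with probability at least $1-\alpha$, and we assume that it is. All batches below consist of $\lceil C\iota^2/\nu^2\rceil$ of its replies.

For a query with gradient $\mu$, let $v$ be one batch average and put $D=(\mu-v)/\nu$. By (3.1), $\|D\|\le1/(100\sqrt\iota)$ except with negligible probability. Condition on such a $v$.

A *trial* draws $\xi\sim\mathcal N(0,\mathbf I)$. For $j\le q=\lceil2\iota\rceil$, it forms independent unbiased estimates $D_j,D_j'$ of $D$ from fresh batches, and sets $W_j=\langle\xi,D_j\rangle-\frac12\langle D_j,D_j'\rangle$. It accepts the answer $v+\nu\xi$ with probability
$$\frac12\sum_{i=0}^q\frac1{i!}\prod_{j\le i}\mathrm{clip}_{1/2}W_j\ \in[0.17,0.83].$$

Given $\xi$, the mean of $W_j$ is $\omega=\langle\xi,D\rangle-\|D\|^2/2$, which is the log-ratio of the target density to the proposal density. The conditional acceptance probability is within $2^{-q}$ of $\frac12e^{\widetilde\omega}$, where $\widetilde\omega=\mathbb E[\mathrm{clip}_{1/2}W_1\mid\xi]$.

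We have $\Pr[|W_1|>1/2]=O(e^{-4\iota})$ and $\mathbb EW_1^4=O(\nu^{-8})$. Hence $\mathbb E(\widetilde\omega-\omega)^2=O(\nu^{-4}e^{-2\iota})$. By Cauchy–Schwarz,
$$\mathbb E|e^{\widetilde\omega}-e^\omega|\le\mathbb E\big[|\widetilde\omega-\omega|(e^{1/2}+e^\omega)\big]$$
is negligible. So an accepted answer is negligibly far from $\mathcal N(\mu,\nu^2\mathbf I)$. One of $\lceil6\iota\rceil$ trials accepts except with probability at most $e^{-\iota}$. The cost per query is $O(\iota^4/\nu^2)$. □

## B Proof of Lemma 4.1

Write $\mu=(\mu_1,\mu_2,\dots)$.

**Good sets concentrate.** Fix $A\subseteq\mathsf{good}$ of size $a\ge1$, and let $\zeta_t=aK\|\bar X_{t,A}-\mu_t\|^2$. By (3.1), conditionally on the past,
$$\mathbb E\exp\big(\tfrac14\zeta_t\mathbf 1\{\zeta_t>4\iota\}\big)\le1+4e^{-\iota}.$$
Hence $\sum_t\zeta_t\mathbf 1\{\zeta_t>4\iota\}\le4a\iota$ except with probability $2e^{-a\iota}$.

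Put the terms with $\zeta_t\le4\iota$ into $z'$ and the others into $z''$. Each part contributes at most $\theta/2$ to the norm. There are at most $m^a$ sets of size $a$, so except with negligible probability,
$$\|\mathbf X_A-\mu\|_{(|A|)}\le\theta\quad\text{for all nonempty }A\subseteq\mathsf{good}\text{ and at all times.}\tag{B.1}$$
The bound $\|\bar X_{t,\mathsf{good}}-\mu_t\|\le\theta/\sqrt m$ follows directly from (3.1). We assume both events from now on.

**The center is accurate.** By (B.1), the pair $(\mu,\mathsf{good})$ is feasible in Line 1. For any feasible pair, the set $I=G'\cap\mathsf{good}$ has size at least $m-2b\ge m/10$. Comparing both centers with $\mathbf X_I$ gives $\|\widehat\mu-\mu\|_{(|I|)}\le2\theta$. By (4.1), $\|\widehat\mu-\mu\|_{(a)}\le7\theta$ for all $a\le m$. In particular, every good set $A$ has $\|\mathbf X_A-\widehat\mu\|_{(|A|)}\le8\theta$.

**Evicted sets are mostly bad.** Suppose an evicted set $A$ has bad fraction $\beta<1$. Its bad part is a proper subset, so by minimality it is empty or passes the test in Line 2. Splitting $\mathbf X_A$ into its two parts and using (4.1),
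$$32\theta<\sqrt\beta\cdot32\theta+\sqrt{1-\beta}\cdot8\theta .$$
This forces $\beta>1/2$. So at most $b$ good machines are ever evicted, and the set $S_t$ left after call $t$ has $|S_t|\ge m/10$. Moreover, over the first $t$ calls,
$$\|\mathbf X_A-\mu\|_{(|A|)}\le39\theta\quad\text{if }A\subseteq S_t\text{ or }A\subseteq\mathsf{good}.\tag{B.2}$$

**Summing over time.** Let $\mathcal C_t$ denote either $S_t\setminus\mathsf{good}$ or $\mathsf{good}\setminus S_t$. In each case the sets $\mathcal C_t$ are nested and have size at most $b$. Order their elements so that each $\mathcal C_t$ is an initial segment. The binary expansion of $|\mathcal C_t|$ splits this segment into aligned dyadic blocks, at most one of each size.

Apply (B.2) to each block at the last call that uses it. For a block $A$ of size $2^j$, the sequence $\sum_{i\in A}(X_{t,i}-\mu_t)$ up to that call splits into two parts. The first has entries of norm at most $39\theta2^{j/2}$, and the second has $\|\cdot\|_2$-norm at most $39\theta2^j$.

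There are at most $b/2^j$ blocks of size $2^j$, and they are used at disjoint sets of times. Hence $\sum_{i\in\mathcal C_t}(X_{t,i}-\mu_t)=z'_t+z''_t$, where
$$\max_t\|z_t'\|\le39\theta\sum_{2^j\le b}2^{j/2}=O(\theta\sqrt b),\qquad\|z''\|_2\le39\theta\sum_{2^j\le b}2^j\sqrt{b/2^j}=O(\theta b).$$

Finally,
$$g_t-\bar X_{t,\mathsf{good}}=\frac1{|S_t|}\Big(\sum_{i\in S_t\setminus\mathsf{good}}-\sum_{i\in\mathsf{good}\setminus S_t}\Big)(X_{t,i}-\mu_t)+\Big(\frac{m-b}{|S_t|}-1\Big)(\bar X_{t,\mathsf{good}}-\mu_t).$$
The last term has norm at most $10\alpha\theta/\sqrt m\le10\theta\sqrt b/m$. So the left side is the sum of a sequence with entries of norm $O(\theta\sqrt b/m)$ and a sequence of $\|\cdot\|_2$-norm $O(\alpha\theta)$. This proves the lemma. □

## C Deferred Proofs for Section 5

### C.1 Proof of Lemma 5.1

Write $x=(z,y_1,\dots,y_k)$. The coordinate $z$ acts as a clock. In stage $j$, the coordinate $y_j$ receives a tilt that depends on the earlier signs, and then falls into one of two wells.

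**Construction.** Let $Q=e^\iota$, $R=Q^3$ and $M=Q^7$. Set
$$s_1=\lceil1/\eta\rceil,\qquad s_2=\lceil18\iota/\eta\rceil,\qquad k=\lfloor N/(s_1+s_2)\rfloor,\qquad t_j=(j-1)(s_1+s_2).$$
Fix three smooth functions whose derivatives have compact support:

- $\chi$ is nondecreasing, equals $0$ on $(-\infty,\frac14]$, and equals $1$ on $[\frac12,\infty)$.
- $\psi(t)=t$ on $[-1,1]$, and $|\psi'|\le1$.
- $\beta$ is even, with $\beta'(t)=-t$ on $[-1,1]$. On $[1,\infty)$, $\beta''$ increases from $-1$ to $\frac14$ and then stays in $[0,\frac14]$.

Put $\chi_t(z)=\chi(z/M-t+1)$. Let $U$ satisfy $U'(0)=-M/\eta$ and $U''(z)=\frac12\chi(z/M-t_{k+1})$. For $u\in\{\pm1\}^{j-1}$, define
$$h_u(x)=\big(\chi_{t_j}(z)-\chi_{t_j+s_1}(z)\big)\,Q\psi(y_j/Q)\prod_{i<j}\chi(u_iy_i/R).$$
The functions $h_u$ have disjoint supports, and $\|\nabla h_u\|\le2$. The objectives are
$$f_p=f_0-\frac14\sum_up_uh_u,\qquad f_0(x)=U(z)+\sum_{j=1}^k\Big(\frac{y_j^2}4+\chi_{t_j+s_1}(z)\,R^2\beta(y_j/R)\Big).$$

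At a point where $\nabla h_u\neq0$, a good machine returns $\nabla f_0-\frac14X\nabla h_u$, where $X$ is a random sign with mean $p_u$. Elsewhere it returns $\nabla f_0$. This satisfies Assumption 2.1.

Each iteration is thus equivalent to at most one query of the tree game. The signs can be read from the replies, so every attack in the game can be carried out in the original model.

**Smoothness and minima.** The Hessian of $f_p$ is a diagonal matrix with entries in $[-\frac12,\frac34]$, plus a matrix with entries $O(N/Q)$. All third derivatives are $O(N/Q)$. So the gradient and Hessian are $1$-Lipschitz.

For $z\le t_{k+1}M$ we have $\partial_zf_p\le-M/\eta+O(N/Q)<0$. For $z\ge(t_{k+1}-1)M$ we have
$$f_p=U(z)+\sum_jW(y_j),\qquad W(y)=y^2/4+R^2\beta(y/R).$$
The function $U$ has one minimum, which lies beyond $t_{k+1}M$. The function $W$ has exactly two local minima, of opposite signs. Since $f_p$ is also coercive, part (a) follows.

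**The ideal run.** Except with negligible probability, every coordinate of every $\xi_n$ is at most $Q/(2N)$ in absolute value. Assume this event.

By induction, $|z_n-nM|\le Q/2$ for $n\le t_{k+1}$. At such points each $\chi_t$ is locally constant and equals $\mathbf 1\{n\ge t\}$. Afterwards $z_n\ge(t_{k+1}-1)M$, because $z\mapsto z-\eta U'(z)$ is increasing.

Suppose that from time $t_j$ on, the coordinates $y_1,\dots,y_{j-1}$ keep the signs $u$ and have magnitude at least $R/2$. Then $y_j$ evolves as follows.

- Before time $t_j+s_1$, the update is $y\leftarrow(1-\frac\eta2)y-\eta\xi$, with an added term $\eta p_u/4$ in the last $s_1$ steps. During this period $|y_j|\le Q$.
- From time $t_j+s_1$ on, the update is $y\leftarrow y-\eta W'(y)-\eta\xi$.

The map $y\mapsto y-\eta W'(y)$ is odd and increasing, and it equals $(1+\frac\eta2)y$ on $[-R,R]$. So once $|y_j|\ge R/2$, the sign of $y_j$ is fixed and its magnitude stays at least $R/2$. The same holds for the process $\widetilde y_j$ that uses the map $(1+\frac\eta2)y$ everywhere in the second period. The two processes agree until they reach that magnitude.

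At time $t_{j+1}$ we have $\widetilde y_j=(1+\frac\eta2)^{s_2}\kappa\,(p_u+\varsigma_jG_j)$. Here the $G_j$ are linear functions of the perturbations, and are unconditionally independent standard Gaussians. The constants are $\kappa=\frac12(1-(1-\frac\eta2)^{s_1})\in[\frac16,\frac12]$ and
$$\kappa^2\varsigma_j^2=\eta^2\nu^2\Big(\sum_{0\le i<t_j+s_1}(1-\tfrac\eta2)^{2i}+\sum_{i=1}^{s_2}(1+\tfrac\eta2)^{-2i}\Big)=\Theta(\eta\nu^2).$$
Except with probability $1/Q$, we have $|p_u+\varsigma_jG_j|\ge\varsigma_j/Q$. Since $(1+\frac\eta2)^{s_2}\ge Q^6$, this gives $|\widetilde y_j|\ge R/2$ and continues the induction.

So, except with negligible probability, the sign pattern of $x_N$ is the leaf defined by $Y_j^*=\mathrm{sign}(p_{Y^{*\,j-1}}+\varsigma_jG_j)$. Its law is $P_p$ with $\varphi_j(p)=2\Phi(p/\varsigma_j)-1$, where $\Phi$ is the normal distribution function. Taking $r=c\nu\sqrt\eta\le\min\{\frac12,\min_j\varsigma_j\}$ gives (5.1). □

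### C.2 Proof of Lemma 5.2

**The honest experiment.** Draw the biases $p_u$ independently and uniformly from $[-r,r]$, and let all machines be good. At node $u$, machine $i$ reads successive entries of a tape $X_{u,i,1},X_{u,i,2},\dots$ of independent signs with mean $p_u$. The master's *view* consists of its coins and the replies. For a set $I$ of machines, put
$$Z_{u,I}=\sum_{i\in I}\sum_{n\le K}(X_{u,i,n}-p_u).$$
This sum includes entries that are never read.

Let $w(p)=1-p^2/r^2$. For a node $y$ of depth $j$ with parent $u$, define
$$a(y)=\frac{w(p_u)}{1-p_u^2}\big(y_j-\varphi_j(p_u)\big),\qquad D(y)=w(p_u)\varphi_j'(p_u)-w'(p_u)\big(y_j-\varphi_j(p_u)\big).$$
Then $|a(y)|\le2$ and $|D(y)|\le5/r$. Sum these along the path to $y$:
$$A_I(y)=\sum_{j=1}^{|y|}a(y^j)\,Z_{y^{j-1},I},\qquad B(y)=\sum_{j=1}^{|y|}D(y^j).$$

Let $\tau=C\sqrt{\iota kKb}$. Call $y$ *deficient* if $B(y)<(c_0|y|/2-C\sqrt{\iota k})/r$. Arrange the machines in a cycle. An *arc* is one of the $m$ sets of $b$ consecutive machines.

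Let $Y^*\sim P_p$ be independent of the tapes given $p$. The variables $D(Y^{*j})$ are independent, with means $\mathbb E[w\varphi_j']\ge2c_0/(3r)$. Given $p$ and $Y^*$, each $A_I(Y^{*j})$ is a sum of independent centered bounded terms. Hoeffding's inequality gives the following fact.

> **(∗)** Except with negligible probability, no prefix $y$ of $Y^*$ is deficient, and $|A_{I'}(y)|\le\tau$ for every such prefix and every subinterval $I'$ of an arc.

**Live nodes.** A node is *touched* when the master first names it or a descendant, either as a query or as the output. Let $\widehat A_I(y)$ be the part of $A_I(y)$ that comes from entries read before $y$ is touched.

A touched node $y$ is *live* if each prefix $y'$ of $y$, including $y$ itself, is not deficient and has $|\widehat A_I(y')|\le3\tau$ for all arcs $I$. Liveness is decided when the node is touched. It depends only on the messages so far and on the biases of the strict ancestors. The root is live.

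Let $J\in[k]$ be the number of live nodes among $Y^0,\dots,Y^{k-1}$. These nodes form an initial segment of the path.

At most $(k+1)(T+1)$ nodes are touched. Given $p$ and the past, unread entries are fresh. So, except with negligible probability, every touched $y$ and every arc $I$ satisfy
$$|A_I(y)-\widehat A_I(y)|\le\tau,\qquad\text{and }|Z_{y,I}|\le\tau/2\text{ if }y\text{ is internal}.\tag{C.1}$$
As $Y^{J-1}$ is live, (C.1) implies $|A_I(Y^J)|\le5\tau$.

**Step 1: $\Pr[J=k]\ge\gamma/2$.** Say that a leaf *accuses* an arc $I$ if one of its prefixes $y$ is deficient, or has $|A_{I'}(y)|>\tau$ for a subinterval $I'$ of $I$.

Condition on $p$ and on the tapes of $I$. The set of leaves that accuse $I$ is now fixed. The honest experiment is now an attack in which $I$ replays fixed tapes. By the winning condition and (∗), the output $Y$ accuses $I$ with probability at most $\delta$ plus a negligible term.

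By Markov's inequality, $Y$ accuses at least $b$ arcs with probability at most $m\delta/b\le1-\gamma$, up to a negligible term.

Suppose fewer than $b$ arcs are accused. Then no prefix of $Y$ is deficient. Also, the starting points of consecutive unaccused arcs are at most $b$ apart. Every arc is therefore a disjoint union of at most two subintervals of unaccused arcs. It follows that $|A_I(y)|\le2\tau$ for all arcs $I$ and all prefixes $y$ of $Y$. Under (C.1), all these prefixes are live.

**Step 2: $\mathbb EA_I(Y^J)\le13\tau\delta$ for every arc $I$.** Let the machines in $I$ be bad. They hold two independent collections of honestly distributed tapes, called *marked* and *spare*. When a node is touched, they assign it the marked tapes if it is live, and the spare tapes otherwise. They can do this because they know $p$ and see all messages.

The choice is made before either tape of that node is read. Hence the assigned tapes reproduce the honest experiment, and the unassigned tapes are independent of it given $p$.

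Let $A_I^{\rm mark}$ be $A_I$ computed from the marked tapes, and let $h=\mathrm{clip}_{6\tau}A_I^{\rm mark}$. Given $p$ and both collections, the attack and the function $h$ are fixed. The winning condition therefore gives
$$\mathbb Eh(Y)\le\mathbb Eh(Y^*)+12\tau\delta .$$

Now $A_I^{\rm mark}(Y)$ equals $A_I(Y^J)$ plus a sum over unassigned tapes. That sum is centered, and its absolute value is at most $\tau$ except with negligible probability. Likewise, $A_I^{\rm mark}(Y^*)$ is centered and obeys (∗). All these sums are bounded by $4kKb$, so clipping changes the expectations negligibly. Thus $\mathbb Eh(Y)=\mathbb EA_I(Y^J)$ and $\mathbb Eh(Y^*)=0$, up to negligible terms. This proves Step 2.

Each machine lies in exactly $b$ arcs. Summing over the arcs gives
$$\mathbb EA_{[m]}(Y^J)\le13\tau\delta/\alpha=O\big(\delta\sqrt{\iota kKm/\alpha}\big).\tag{C.2}$$

**Step 3: the correlation is large.** Fix a node $y$ of depth $j$ with parent $u$. The event $\{Y^j=y,\ u\text{ is live}\}$ is determined by the final view and the biases other than $p_u$. Condition on these.

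The posterior density of $p_u$ on $[-r,r]$ is proportional to $\mathcal L(p)=\prod(1+pX)$, where the product runs over the entries read at $u$. Let $\Sigma_u$ be the sum of $X-p_u$ over those entries. Then $\mathcal L'(p_u)/\mathcal L(p_u)=\Sigma_u/(1-p_u^2)$. Since $w(\pm r)=0$, integration by parts gives
$$\int w\,(y_j-\varphi_j)\,\mathcal L'\,dp=\int\big(w\varphi_j'-w'(y_j-\varphi_j)\big)\mathcal L\,dp .$$
In other words, $a(y)\Sigma_u$ and $D(y)$ have the same conditional mean. Summing over all $y$,
$$\mathbb E\sum_{j\le J}a(Y^j)\,\Sigma_{Y^{j-1}}=\mathbb EB(Y^J)\ge\frac1r\Big(\frac{c_0(\mathbb EJ-1)}2-C\sqrt{\iota k}-5\Big)\ge\frac{ck}r .$$
The first inequality holds because $Y^{J-1}$ is not deficient. The second uses Step 1 and the fact that $k/\iota$ is large.

It remains to replace $\Sigma_u$ by $Z_{u,[m]}$. This adds the unread entries of index at most $K$, which are centered given $p$ and the view. It also removes the sum $\Sigma_u^{>K}$ over the read entries of index above $K$.

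If $K=T$, there are no entries to remove. Otherwise, at most $T/K$ nodes have such entries. Orthogonality of martingale increments gives $\mathbb E\sum_u(\Sigma_u^{>K})^2\le mT$. By Cauchy–Schwarz, $\mathbb E\sum_u|\Sigma_u^{>K}|\le T\sqrt{m/K}$. As $|a|\le2$,
$$\mathbb EA_{[m]}(Y^J)\ge\frac{ck}r-2T\sqrt{\frac mK}\,\mathbf 1\{K<T\}.$$
Together with (C.2), this proves the lemma. □

### C.3 Proof of Lemma 5.3

We chain the standard two-point argument for contamination [8]. Set all biases equal to a single number $p$. A good machine's replies are then $T$ independent signs, whose joint law we call $\mathcal Q_p$.

If $|p-p'|\le c\alpha/\sqrt T$, Pinsker's inequality gives $\mathrm{TV}(\mathcal Q_p,\mathcal Q_{p'})\le\alpha/2$. The measure $(1-\frac\alpha2)\max\{\mathcal Q_p,\mathcal Q_{p'}\}$ then has mass at most $1$. Extend it to a probability law $\mathcal M$.

Under either bias, an adversary that corrupts each machine independently with probability $\alpha/2$ can make the machines' reply sequences independent with law $\mathcal M$. It corrupts more than $b$ machines with probability at most $e^{-b/6}\le e^{-\iota}$. The master's output has the same law in both cases, so
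$$\mathrm{TV}(P_p,P_{p'})\le2\delta+2e^{-\iota}.$$

Let $p_1=Cr\sqrt{\iota/k}\le r$. By (5.1) and Hoeffding's inequality for $\sum_jY_j^*$, we have $\mathrm{TV}(P_0,P_{p_1})\ge1-2e^{-\iota}$. Moving from $0$ to $p_1$ in $n=\lceil p_1\sqrt T/(c\alpha)\rceil$ equal steps gives
$$1-2e^{-\iota}\le n(2\delta+2e^{-\iota}).$$
Since $2\delta\le0.9$, we get $n\ge\max\{2,1/(3\delta)\}$. Therefore $p_1\sqrt T/(c\alpha)\ge n/2\ge1/(6\delta)$, which is the claim. □
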